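\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\tbif}{\ \mathbf{if}\ }
\newcommand{\tbprev}{\ \mathbf{prev}\ }
\newcommand{\rec}{\mathit{rec}}
\newcommand{\snd}{\mathit{snd}}

\begin{document}
\title{Critical Loss Rates of Lazy-Bounded Declarative Distributed Systems with Unordered Unary Messages and Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Critical loss rates of LB-DDSs}
\institute{}
\maketitle

\begin{abstract}
Suppose that each message of a Declarative Distributed System (DDS) is lost with probability $0<p<1$ when it is sent. How large must $p$ be for the system to terminate almost surely under every scheduler? We answer this for lazy-bounded DDSs with known bounds over unordered channels, assuming bounded inputs and at most unary messages when the input is interactive. The condition is $p\ge p_c$ for a computable algebraic number $p_c$, and every algebraic number in $[0,1)$ occurs. The maximal probability of running forever is continuous in $p$ and can be approximated effectively. In contrast, whether \emph{some} scheduler terminates almost surely is undecidable for every $0<p<1$.
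\end{abstract}

\section{Introduction}
Declarative Distributed Systems (DDSs) are networks of nodes that run a common Datalog-like program and exchange relational facts. A node works only when it receives a message, so the system has terminated once its channels are empty. Di Cosmo~\cite{dicosmo} asks whether some run terminates in a \emph{lazy-bounded} DDS, whose databases are bounded while its channels are not. For propositional messages, his reductions give decidability over unordered channels and undecidability over perfect ones. Coverability-like properties were later shown decidable for unary messages~\cite{unary}. Channels that lose messages during casting are set aside in~\cite{dicosmo}, because losing everything is a way to terminate. That paper suggests adding probabilities.

Probabilities raise a question with no lossless counterpart: \emph{how unreliable must the network be for a DDS to die out, whatever the scheduler does?} We answer it over unordered channels, for lazy-bounded DDSs with known bounds. Under the interactive input-policy we also assume bounded inputs and at most unary messages, which still lets infinitely many constants flow through the system. We show that there is a computable algebraic critical loss rate, and that the system dies out at that rate if it is positive. The maximal survival probability is continuous in the loss rate and can be computed to any precision. On the other hand, the direct probabilistic version of sometimes termination, in which the scheduler cooperates, is undecidable.

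The closest earlier work is by Abdulla, Baier, Iyer, and Jonsson~\cite{abij}. They also lose messages only at sending time, but over FIFO channels, and they show that almost-sure verification is undecidable. In the better-known model where every pending message can vanish at every step~\cite{abrs}, the channels empty almost surely and there is no threshold. With propositional messages, our systems are Markov decision processes (MDPs) over vector addition systems in which both the scheduler and chance change the counters. Qualitative reachability is undecidable for such MDPs~\cite{vassmdp}. The positive results on their termination that we know of concern one counter~\cite{onecounter}, or the asymptotic running time from large initial configurations~\cite{fast,ajdarow}. Branching MDPs~\cite{esy} cover messages that do not interact. Our results allow a fixed initial configuration, any number of interacting counters, and data.

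Section~\ref{sec:prel} defines the model. Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:conc} lists the cases that remain open.

\section{Preliminaries}\label{sec:prel}
\subsection{Declarative Distributed Systems with Casting Losses}
We recall what we need from~\cite{dicosmo}. A DDS has finitely many nodes, each with a state database (DB) and a self-loop channel that initially holds the message $\tt start$. Messages are single facts. In this paper all channels are unordered, i.e., multisets. In one step, a node consumes a message and evaluates a D2C program, written in stratified Datalog with a $\tt choice$ operator, on that message, its previous state-DB, and an input-DB. This yields a new state-DB and a \emph{set} of addressed messages. A node cannot refuse a message. The input is empty (\emph{closed} policy), fixed at startup (\emph{autonomous}), or chosen at each step (\emph{interactive}).

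A data-source is \emph{bounded} if it never mentions more than $b$ constants at a time, for some $b$. The \emph{lazy-bounded} DDSs (LB-DDSs) are the closed ones, the state-bounded interactive ones, and the state- and input-bounded autonomous ones. A PLB-DDS is an LB-DDS with propositional messages.

\begin{definition}
An LB-DDS is \emph{admissible} if it is given with its bound $b$ and, in case it is interactive, its inputs range over the DBs with at most $b$ constants and its messages have arity at most one.
\end{definition}
Thus closed and autonomous systems may use messages of any arity.

\paragraph{Formal semantics.}
We view an admissible LB-DDS as a \emph{net}. The node names and the constants of the program, of the initial DB, and of an autonomous input are treated as part of the signature. From now on, \emph{constant} means an element of the countably infinite set $\Delta$ of the remaining values.

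A \emph{fact} is a message together with its channel. It is either one of finitely many \emph{nullary} facts, or has the form $a(d)$, where $a$ belongs to a finite set $P$ and $d\in\Delta$. A \emph{state} is a tuple of state-DBs that respect the bound. A \emph{transition} $(q,f,B,q')$ records that, for some input and some resolution of $\tt choice$, receiving $f$ in state $q$ sends the set of facts $B$ and leads to state $q'$. Each transition mentions at most $k$ constants, for a computable $k$. The set of transitions is closed under permutations of $\Delta$, and up to permutations it is finite and computable. An object is \emph{over} $D\subseteq\Delta$ if all its constants are in $D$.

A \emph{configuration} $(q,m)$ consists of a state and a finite multiset of facts. The initial configuration $c_0$ mentions no constant. The transition $(q,f,B,q')$ is enabled in $(q,m)$ if $f\in m$. At \emph{loss rate} $p\in(0,1)$ it leads to $(q',m-f+B')$, where each element of $B$ is omitted from $B'$ independently with probability $p$. All elements of $B$ count as \emph{sent}. A run is \emph{lossless} if $B'=B$ at each step.

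Write $(q,m)\sqsubseteq(q',m')$ if $\pi q=q'$ and $\pi m\le m'$ for some permutation $\pi$ of $\Delta$. A configuration $c$ is \emph{coverable} if a lossless run from $c_0$ reaches some $c'\sqsupseteq c$. We use two known facts about nets with unordered data~\cite{datanets,unary}: $\sqsubseteq$ is a well-quasi-order, and coverability is decidable. The first follows from the lemmas of Dickson and Higman, and the second from the backward algorithm.

A \emph{finite net} has finitely many states, only nullary facts, $\tt start$ as its only initial message, and at least one transition for each pair of a state and a fact. Every finite net is realized by a single-node closed-input PLB-DDS. It suffices to store the transitions in persistent relations and to use the following rules, where the name $\hat{\tt m}$ stands for the message $\tt m$:
\[
\begin{array}{r@{}l}
\tt cand(T)\tbif&\tt m@X,\ rule(T,Q,\hat m)\tbprev at(Q).\\
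\tt fire(T)\tbif&\tt cand(T),\ choice(T).\\
\tt at(Q)\tbif&\tt fire(T),\ target(T,Q).\\
\tt m@X\tbif&\tt fire(T),\ sends(T,\hat m),\ my\_name(X).
\end{array}
\]

\paragraph{Almost-sure termination.}
A \emph{scheduler} selects an enabled transition at each step, so it controls deliveries, inputs, and choices. It sees the history, including past losses. It may toss private coins and need not be fair. A run ends exactly when all channels are empty. The \emph{survival probability} is
\[
\theta(p)=\sup_\sigma\ \Pr\nolimits^{\sigma}_{p}(\text{the run from $c_0$ is infinite}),
\]
where $\sigma$ ranges over schedulers. So $\theta(p)=0$ means almost-sure termination under every scheduler.

An autonomous DDS has finitely many inputs up to isomorphism, each with its own net, and its $\theta$ is the maximum over these nets. Our claims are preserved by finite maxima, so we always work with a single net. We use supermartingale convergence, L\'evy's zero-one law, and the conditional Borel--Cantelli lemma in their standard forms~\cite{williams}.

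\begin{example}\label{ex:fib}
Consider one node with the program
\[
{\tt a@X}\tbif{\tt start@X}.\qquad {\tt a@X}\tbif{\tt a@X}.\qquad {\tt b@X}\tbif{\tt a@X}.\qquad {\tt a@X}\tbif{\tt b@X}.
\]
No lossless run terminates. With losses, the messages form a branching process with mean matrix $(1-p)\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Hence $\theta(p)=0$ exactly when $p\ge(3-\sqrt5)/2$. This argument needs a stateless node, so that messages reproduce independently.
\end{example}

\section{Lazy-bounded DDSs and expanding loops}\label{sec:main}
A \emph{loop at} $q$ is a non-empty sequence $\gamma$ of transitions with matching states that leads from $q$ to $q$. Let $\rec_\gamma(f)$ and $\snd_\gamma(f)$ count how often $\gamma$ receives and sends $f$, and let $R(\gamma)$ be the set of facts it receives. We call $\gamma$ \emph{$p$-expanding} if
\begin{equation}\label{eq:exp}
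(1-p)\,\snd_\gamma(f)>\rec_\gamma(f)\qquad\text{for all }f\in R(\gamma).
\end{equation}
This is the growth condition of von Neumann's expanding economy~\cite{neumann}, with facts as goods.

\begin{theorem}\label{thm:main}
For an admissible LB-DDS over unordered channels, the following hold.
\begin{enumerate}
\item For $0<p<1$, we have $\theta(p)>0$ if and only if some lossless run from $c_0$ has a $p$-expanding loop as a segment.
\item One can compute an algebraic number $p_c\in[0,1)$ such that, for $0<p<1$, we have $\theta(p)>0$ if and only if $p<p_c$.
\item The function $\theta$ is non-increasing and continuous on $(0,1)$. Given rationals $p\in(0,1)$ and $\varepsilon>0$, one can compute $\theta(p)$ up to an error $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:tight}
Every algebraic number in $[0,1)$ is the critical rate $p_c$ of a finite net. Given the list of transitions of a finite net and a rational $p\in(0,1)$, deciding whether $\theta(p)>0$ is EXPSPACE-complete. It is EXPSPACE-hard for each fixed $p\in(0,1)$.
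\end{theorem}

\begin{theorem}\label{thm:undec}
Fix any $p\in(0,1)$. It is undecidable whether a single-node closed-input PLB-DDS over an unordered channel terminates almost surely under some scheduler.
\end{theorem}

The hard direction of Theorem~\ref{thm:main} is to extract an expanding loop from a surviving run, together with enough messages to start it. There are three obstacles:
\begin{inparaenum}[(1)]
\item the run may use each fact only once, so that losses do not average out fact by fact;\label{ob:data}
\item at the critical rate, the law of large numbers is inconclusive;\label{ob:crit}
\item the scheduler may keep a needed fact scarce forever, sending it again after each loss.\label{ob:scarce}
\end{inparaenum}

\begin{example}
In Example~\ref{ex:fib}, a loop that receives $x>0$ copies of $\tt a$ and $y>0$ copies of $\tt b$ is $p$-expanding when $(1-p)(x+y)>x$ and $(1-p)x>y$. These inequalities have a solution exactly when $p<(3-\sqrt5)/2$. Now let the node remember the last message and fall silent unless $\tt a$ and $\tt b$ alternate. The channel still grows without bound along a lossless run. However, every loop that sends something has $x=y$, so $p_c=0$.
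\end{example}

\paragraph{Averaging over constants.}
To remove obstacle~\ref{ob:data}, we spread the traffic of many constants evenly over a few. Averaging over permutations is familiar from linear programming with data~\cite{orbit}. Here the average must also be a single loop, and this is why we need a hypothesis on the states.

\begin{lemma}\label{lem:avg}
Let $\gamma$ be a loop at $q$, and let $K\subseteq\Delta$ contain no constant that occurs in all states of $\gamma$. Let $L\subseteq K$ have $k+1$ elements and include the elements of $K$ that occur in $q$. Then there are a loop $\gamma'$ at $q$, mentioning no element of $K\setminus L$, and a number $\lambda>0$ such that, for $X\in\{\rec,\snd\}$,
\begin{align*}
X_{\gamma'}(f)&=\lambda X_\gamma(f)&&\text{if $f$ is over $\Delta\setminus K$},\\
X_{\gamma'}(a(e))&=\frac{\lambda}{k+1}\sum_{d\in K}X_\gamma(a(d))&&\text{if $e\in L$}.
\end{align*}
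A constant outside $K$ occurs in $\gamma'$, or in all its states, exactly if it does so in $\gamma$.
\end{lemma}
\begin{proof}
Let $\gamma=t_1\cdots t_\ell$ visit the states $q=q_0,q_1,\dots,q_\ell=q$. Write $K(x)$ for the set of elements of $K$ that occur in $x$. We build a layered directed multigraph. The vertices of layer $j\in\mathbb Z/\ell\mathbb Z$ are the pairs $(j,h)$ with $h\colon K(q_j)\to L$ injective. The edges of layer $j$ are the pairs $(j,g)$ with $g\colon K(t_j)\to L$ injective. Such an edge goes from $(j-1,g|_{K(q_{j-1})})$ to $(j,g|_{K(q_j)})$. Its label is the transition obtained from $t_j$ by renaming along $g$. Since $|L|>k$, every vertex has an outgoing edge.

The permutations of $L$ act on this graph, transitively on the vertices and on the edges of each layer. Let $C$ be the weakly connected component of $(0,\mathrm{id})$, and let $H$ be the group of permutations that preserve $C$. A permutation that maps one vertex of $C$ into $C$ belongs to $H$. So $H$ is transitive on the vertices and on the edges of each layer of $C$.

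Let $C$ have $n_j$ edges in layer $j$. Put $\lambda=\prod_j n_j$, and take $\lambda/n_j$ copies of each of these edges. In each layer, $\lambda$ edges enter and $\lambda$ edges leave, and by transitivity both are spread evenly over the vertices. Hence there is an Euler tour from $(0,\mathrm{id})$. Its labels form the loop $\gamma'$, which consists of $\lambda$ renamed copies of each $t_j$. Only the second displayed equation remains to be proved.

We show that $H$ is transitive on $L$. For $(j,h)\in C$, every permutation that fixes $\operatorname{im}h$ pointwise is in $H$. So $L\setminus\operatorname{im}h$ lies in one $H$-orbit. For the two ends of an edge $(j,g)$, these sets share the non-empty set $L\setminus\operatorname{im}g$. Thus a single orbit $O$ contains $L\setminus\operatorname{im}h$ for all $(j,h)\in C$. In particular, it contains $L\setminus K(q)$.

Now let $d\in K(q)$, and let $j$ be least such that $d$ does not occur in $q_j$. Follow any path of $j$ edges from $(0,\mathrm{id})$. All its edges map $d$ to $d$. By injectivity, $d$ is not in the image of its last vertex, so $d\in O$. Therefore $O=L$.

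For $d\in K(t_j)$, the map $(j,g)\mapsto g(d)$ commutes with $H$. On the edges of layer $j$ of $C$, it therefore takes all values in $L$ equally often. This gives the second equation.\qed
\end{proof}

\begin{lemma}\label{lem:small}
If $\gamma$ is a $p$-expanding loop at $q$, then there is a $p$-expanding loop $\gamma'$ at $q$ with $R(\gamma')\subseteq R(\gamma)$ that mentions at most $N=k+(k+1)2^{|P|}$ constants.
\end{lemma}
\begin{proof}
At most $k$ constants occur in all states of $\gamma$. Partition its other constants $d$ according to the set $\{a\mid a(d)\in R(\gamma)\}$. Apply Lemma~\ref{lem:avg} in turn to each class $K$ with more than $k+1$ elements. If the new loop receives $a(e)$ with $e\in L$, then the old one receives $a(d)$ for all $d\in K$. So $a(e)$ was already received, and its new inequality~\eqref{eq:exp} is a positive multiple of a sum of old ones.\qed
\end{proof}

Fix $\Delta_0\subseteq\Delta$ with $N$ elements. A \emph{pattern} is a pair $(q,S)$, where $S$ is a non-empty strongly connected set of transitions over $\Delta_0$ and $q$ is one of its states. There are finitely many patterns. Let $R(S)$ be the set of facts received in $S$. A \emph{circulation} assigns non-negative weights to transitions so that inflow equals outflow at each state.

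Some $p$-expanding loop at $q$ uses exactly the transitions in $S$ if and only if some everywhere positive real circulation on $S$ satisfies the weighted form of~\eqref{eq:exp}. Indeed, the inequalities are strict, so such a circulation can be made rational, then integral, and then traversed by an Euler tour.

The set of $p\in(0,1)$ with this property is open and downward closed. It is also defined by a first-order formula over the reals with integer coefficients. So it equals $(0,p_S)$ for an algebraic number $p_S\ge0$, computable by quantifier elimination. Summing~\eqref{eq:exp} over $f$ shows that $(1-p)\max|B|>1$, whence $p_S<1$.

Given $p$ and $M\in\mathbb N$, let $U_M$ be the set of configurations $(q,m)$ such that some $p$-expanding loop $\gamma$ at $q$ has $m(f)\ge M$ for all $f\in R(\gamma)$. Write $M\cdot R$ for the multiset with $M$ copies of each element of $R$. By Lemma~\ref{lem:small},
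\begin{equation}\label{eq:basis}
U_M=\{c\mid c\sqsupseteq(q,M\cdot R(S))\text{ for some pattern $(q,S)$ with }p<p_S\}.
\end{equation}

\begin{lemma}\label{lem:launch}
Let $\gamma$ be a $p$-expanding loop at $q$, and let $\varepsilon>0$. There is an $M$ such that, at every loss rate $r\le p$, the loop can be repeated forever from $(q,M\cdot R(\gamma))$ with probability at least $1-\varepsilon$. For rational $p$ and $\varepsilon$, such an $M$ is computable.
\end{lemma}
\begin{proof}
Let $\ell=|\gamma|$, take $M\ge\ell$, and draw the losses of all rounds in advance. For $f\in R(\gamma)$, let $Y_n(f)$ be the net gain of $f$ in the first $n$ rounds. Its increments are independent and lie in $[-\ell,\ell]$. Their mean is at least the smallest gap $\mu>0$ in~\eqref{eq:exp}.

Round $n+1$ can block only if $M+Y_n(f)<\ell$ for some $f$. This requires $n>M/\ell-1$ and $Y_n(f)<0$. By Hoeffding's inequality, the probability of ever blocking is at most $\ell\sum_{n>M/\ell-1}e^{-n\mu^2/(2\ell^2)}$, which tends to $0$ effectively as $M$ grows.\qed
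\end{proof}

\paragraph{Surviving runs.}
Fix $p\in(0,1)$. For finite $D\subseteq\Delta$, two objects are \emph{$D$-equivalent} if a permutation that fixes $D$ pointwise maps one to the other. States, transitions, and facts fall into finitely many $D$-classes. A class of facts is either a single fact over $D$ or a set $\{a(d)\mid d\notin D\}$. It is \emph{recurrent} in a run if infinitely many steps send a member of it.

The next lemma removes obstacle~\ref{ob:crit}. It uses the duality between circulations and ranking supermartingales, as in~\cite{fast}. We obtain strict inequalities because no fact can be sent without adding variance.

\begin{lemma}\label{lem:mart}
Under any scheduler, almost every infinite run has the following property. Let $D$ be finite and contain every constant that occurs in all but finitely many states of the run. Then there is a $p$-expanding loop that receives only facts from recurrent $D$-classes, at a state that is $D$-equivalent to infinitely many states of the run.
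\end{lemma}
\begin{proof}
Let $S$ be the set of $D$-classes of transitions used infinitely often. It is a strongly connected graph on classes of states. The set $\mathcal O$ of classes of facts sent in $S$ is the set of recurrent classes. It contains every class received in $S$, so it is non-empty. For $t=(q,f,B,q')$ and $O\in\mathcal O$, put
\[
e_t(O)=(1-p)\,|B\cap O|-|\{f\}\cap O|.
\]
We first show that, almost surely, some circulation $x$ on $S$ satisfies $\sum_t x_te_t(O)>0$ for all $O\in\mathcal O$.

There are countably many triples $(D,S,n)$ with $n\in\mathbb N$. Fix one for which no such circulation exists. By Motzkin's transposition theorem, there are weights $y_O\ge0$, not all zero, and a real function $\varphi$ on classes of states such that
\[
\varphi(q')-\varphi(q)+\sum_{O\in\mathcal O}y_O\,e_t(O)\le0\qquad\text{for all }t=(q,f,B,q')\text{ in }S.
\]
Let $(q_j,m_j)$ be the configuration at time $j$, and let $m_j(O)$ count its facts in $O$. For $j\ge n$, consider $Z_j=\varphi(q_j)+\sum_Oy_Om_j(O)$. Freeze it as soon as the run ends or the scheduler selects a transition outside $S$. This is a supermartingale that is bounded below, so it converges almost surely.

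Choose $O$ with $y_O>0$, and consider a step before freezing that sends a fact of $O$. Given the fate of the other facts sent, the two possible increments of $Z$ differ by $y_O$. So the increment has absolute value at least $y_O/2$ with conditional probability at least $\min(p,1-p)$. By convergence and the conditional Borel--Cantelli lemma, there are almost surely only finitely many such steps. Hence the event that from time $n$ on only classes in $S$ are used, each infinitely often, is null. This proves that $x$ exists.

Now fix a run for which $x$ exists. Choose a time $i$ from which only $S$ is used. Choose a non-empty segment $\beta$ of the run that starts at time $i$ and ends in the class of $q_i$. By the hypothesis on $D$, we can take $\beta$ so long that every constant of $q_i$ outside $D$ is absent from some state of $\beta$.

After a small perturbation and scaling, $x$ is positive and integral. It gives a closed walk $\eta$ in $S$ at the class of $q_i$. For large $h$, the sum of $e_t(O)$ along $\beta\eta^h$ is positive for every $O\in\mathcal O$. A class of transitions that leaves the class of a state has a member that leaves that very state. So this walk lifts to a sequence of transitions that begins with $\beta$ itself.

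The lift ends in $\pi q_i$, for a permutation $\pi$ that fixes $D$ pointwise and can be chosen of finite order $o$. Concatenate its images under $\pi^0,\dots,\pi^{o-1}$. We get a loop at $q_i$ along which all the sums are still positive, and no constant outside $D$ occurs in all its states. Lemma~\ref{lem:avg} with $K=\Delta\setminus D$ turns it into the required loop.\qed
\end{proof}

To remove obstacle~\ref{ob:scarce}, we let the scheduler save messages by pretending that they were lost. As in Kakutani's theorem on product measures~\cite{kakutani}, a square-summable change of the loss probabilities is barely visible, even if its sum diverges.

\begin{lemma}\label{lem:hide}
Let $\sigma$ be a scheduler from $c$, let $D$ be finite, and let $\delta>0$. There is a scheduler from $c$ that maintains a \emph{virtual run} from $c$ and a non-decreasing multiset, the \emph{reserve}, with the following properties.
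\begin{enumerate}
\item While the virtual run lasts, the real configuration is the virtual one plus the reserve.
\item The probability of any event of the virtual run differs by at most $\delta$ from its probability under $\sigma$.
\item Almost surely, every fact over $D$ that the virtual run sends infinitely often gets arbitrarily many copies in the reserve.
\item Almost surely, if the virtual run sends $a(d)$ for infinitely many $d$, then $a(d)$ enters the reserve for infinitely many $d\notin D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply $\sigma$ to the virtual run, and inspect the facts sent in each step in a fixed order. Fix a small $\xi>0$, and give each sending a number $\epsilon$ as follows. The $n$-th sending of a given fact over $D$ gets $\xi/n$. The first sending of $a(d)$ gets $\xi/n$ if $d$ is the $n$-th constant outside $D$ to be sent with $a$. All other sendings get $0$. If the fact arrives, then with probability $\epsilon$ put it in the reserve and report it to $\sigma$ as lost.

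Item 1 holds by construction. Items 3 and 4 follow from the conditional Borel--Cantelli lemma, since $\sum_n(1-p)\xi/n$ diverges.

Along every run, $\sum\epsilon^2\le C\xi^2$, where $C$ depends only on the net and on $|D|$. A virtual loss has probability $p+(1-p)\epsilon$ instead of $p$. Let $\Lambda_j$ be the likelihood ratio of the virtual law to the law under $\sigma$, on the first $j$ steps. Under $\sigma$, each sending contributes a factor with conditional mean $1$ and conditional second moment
\[
\frac{(p+(1-p)\epsilon)^2}{p}+(1-p)(1-\epsilon)^2=1+\frac{1-p}{p}\,\epsilon^2.
\]
So $\Lambda_j^2$ divided by the product of these second moments has mean $1$, and $\mathbb E\Lambda_j^2\le e^{C\xi^2/p}$. Hence $\mathbb E|\Lambda_j-1|\le(e^{C\xi^2/p}-1)^{1/2}$, which is at most $\delta$ for small $\xi$, uniformly in $j$. This proves item 2 for events that depend on finitely many steps, and by approximation for all events.\qed
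\end{proof}

Let $W_M(c)$ be the supremum, over all schedulers, of the probability of reaching $U_M$ from $c$. The next lemma is the core of the proof. It says that any way of surviving can be traded for a large stock of the facts needed by one expanding loop, at an arbitrarily small cost in probability.

\begin{lemma}\label{lem:key}
For every $M$, we have $\theta(p)\le W_M(c_0)$.
\end{lemma}
\begin{proof}
Write $W=W_M$. A scheduler can rename constants and ignore surplus messages, so $W$ is monotone for $\sqsubseteq$. By composing schedulers, we also have:
\begin{itemize}
\item[$(*)$] if some scheduler from $c$ reaches $\{c'\mid W(c')\ge w\}$ with probability $x$, then $W(c)\ge xw$.
\end{itemize}
Let $c$ be over a finite set $D$, and let $A\subseteq P$. Call a run from $c$ \emph{$(D,A)$-good} if
\begin{itemize}
\item[(i)] it is infinite, and infinitely many of its configurations are $\sqsupseteq c$;
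\item[(ii)] for $a\in A$ it sends $a(d)$ for infinitely many $d$, and for $a\notin A$ it sends no $a(d)$ with $d\notin D$;
\item[(iii)] it has a loop as in the conclusion of Lemma~\ref{lem:mart}, for this $D$.
\end{itemize}

\noindent\emph{Claim.} Let $0<\delta<1/2$. If the run from $c$ is $(D,A)$-good with probability at least $1-\delta$ under some scheduler, then $W(c)\ge(1-2\delta)^{M|P|+1}$.

\smallskip
The exponent does not depend on $c$ or $D$, which will be essential. To prove the claim, apply Lemma~\ref{lem:hide}. It gives a scheduler $\tau$ whose virtual run is good with probability at least $1-2\delta$.

For $u\in\mathbb N^P$ and a finite set $E$ of constants not in $c$, let $c[u,E]$ be $c$ with $u(a)$ extra copies of $a(d)$ for all $a\in P$ and $d\in E$. Put $w(u)=\sup_EW(c[u,E])$, so that $w(0)=W(c)$. We can run $\tau$ from $c[u,E]$ and leave the extra facts untouched. The joint law of the virtual run and the reserve then depends on neither $u$ nor $E$.

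Let $a\in A$ and $n\in\mathbb N$. For finite $E\subseteq\Delta\setminus D$, consider the following event: at some time the virtual configuration is $\sqsupseteq c$, and the reserve contains $a(d)$ for $n+|D|$ constants $d\in E$. As $E$ increases to $\Delta\setminus D$, these events increase. By (i), (ii), and Lemma~\ref{lem:hide}(4), their union has probability at least $1-2\delta$.

When the event occurs, at least $n$ of those constants lie outside the renamed copy of $c$ in the virtual configuration. If we started from $c[u,E]$, each of them still carries its extra facts, and it has one more $a(d)$ in the reserve. So the real configuration is $\sqsupseteq c[u+1_a,E']$ for every $E'$ of size $n$. By $(*)$, and taking suprema over $E$ and $n$,
\begin{equation}\label{eq:step}
w(u)\ge(1-2\delta)\,w(u+1_a)\qquad\text{for all }u\in\mathbb N^P,\ a\in A.
\end{equation}

Next let $u=M\cdot1_A$. Consider a good virtual run, with its loop $\gamma$ at $q$ from (iii). The facts over $D$ in $R(\gamma)$ are sent infinitely often. By Lemma~\ref{lem:hide}(3), almost surely the reserve eventually holds $M$ copies of each. At some later time the state is $\pi q$, where $\pi$ fixes $D$ pointwise. The $p$-expanding loop $\pi\gamma$ receives the same facts over $D$ as $\gamma$. By (ii), the other facts it receives have the form $a(d)$ with $a\in A$ and $d\notin D$. If $E$ contains these finitely many $d$, the real run from $c[u,E]$ is then in $U_M$. Letting $E$ increase again, we obtain $w(M\cdot1_A)\ge1-2\delta$. Together with $M|A|$ applications of~\eqref{eq:step}, this proves the claim.

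Now take any scheduler from $c_0$, with run $c_0,c_1,\dots$. Let $D_s$ be the set of constants in its first $s$ transitions. Let $A^*$ be the set of $a\in P$ that are sent with infinitely many constants. On almost every infinite run, the suffix from $c_s$ is $(D_s,A^*)$-good for all large $s$:
\begin{itemize}
\item If (i) failed for infinitely many $s$, we could choose $s_1<s_2<\cdots$ with $c_{s_i}\not\sqsubseteq c_{s_j}$ for all $i<j$. This is impossible in a well-quasi-order.
\item Only finitely many constants are ever sent with a symbol outside $A^*$. They are eventually in $D_s$, which gives (ii).
\item At most $k$ constants occur in all but finitely many states. They are eventually in $D_s$, and then Lemma~\ref{lem:mart} gives (iii).
\end{itemize}
Let $G_{n,A}$ be the event that the suffix from $c_s$ is $(D_s,A)$-good for all $s\ge n$. These countably many events cover almost all infinite runs. By L\'evy's zero-one law, almost surely on $G_{n,A}$, the conditional probability of $G_{n,A}$ given the first $s$ steps tends to $1$. Thus almost every infinite run reaches a configuration to which the claim applies. By $(*)$,
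\[
W(c_0)\ge(1-2\delta)^{M|P|+1}\Pr(\text{the run is infinite}).
\]
Let $\delta$ tend to $0$, and take the supremum over schedulers.\qed
\end{proof}

\paragraph{Decidability over unordered networks.}
We now combine the lemmas.

\begin{proof}[of Theorem~\ref{thm:main}]
Call a pattern $(q,S)$ \emph{live} if $p_S>0$ and $(q,M\cdot R(S))$ is coverable for all $M$. Liveness is decidable. Indeed, if $p_S>0$, compute a loop $\gamma$ at $q$ that uses exactly $S$ and is $r$-expanding for some rational $r\in(0,p_S)$. It can be executed without losses from $(q,|\gamma|\cdot R(S))$, and each execution increases every fact in $R(S)$. So one coverability test, with $M=|\gamma|$, suffices. Let $p_c$ be the largest $p_S$ of a live pattern, or $0$ if there is none.

If $p<p_c$, some live pattern carries a $p$-expanding loop. A renaming of this loop is then a segment of a lossless run.

If a lossless run has a $p$-expanding loop $\gamma$ as a segment, repeating $\gamma$ without losses produces any number of copies of the facts in $R(\gamma)$. A finite lossless run has positive probability under a suitable scheduler. So Lemma~\ref{lem:launch} gives $\theta(p)>0$.

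If $\theta(p)>0$, then every $U_M$ is reachable by Lemma~\ref{lem:key}. Replaying the same transitions without losses also reaches $U_M$. By~\eqref{eq:basis} and the pigeonhole principle, some pattern with $p<p_S$ is live, so $p<p_c$. This proves items 1 and 2.

We turn to item 3. A scheduler can imitate a higher loss rate by ignoring arrivals at random, so $\theta$ is non-increasing.

For upper bounds, let $\theta_n(r,c)$ be the maximal probability of making $n$ steps from $c$ at loss rate $r$. Up to permutations that fix the constants of $c$, only finitely many transitions are enabled in $c$. By backward induction, $\theta_n(r,c)$ is therefore continuous in $r$, and computable for rational $r$. As $n$ grows, it decreases to a limit $v(c)$, and clearly $v(c_0)\ge\theta(r)$. The function $v$ is $0$ on terminated configurations. Elsewhere, by the same finiteness, it is the maximum over enabled transitions of the expected next value. A scheduler that always attains this maximum keeps the expectation of $v$ constant, so it makes $n$ steps with probability at least $v(c_0)$, for every $n$. Hence $\theta(r)=\inf_n\theta_n(r,c_0)$, and $\theta$ is upper semicontinuous.

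For lower bounds, fix $p$ and $\varepsilon\in(0,1)$. Choose a rational $p'\in(p,1)$ below every $p_S$ that exceeds $p$. For each pattern with $p<p_S$, choose a $p'$-expanding loop on it. Take $M$ large enough for Lemma~\ref{lem:launch} to apply to all these loops. Let $V_n(r)$ be the maximal probability, at loss rate $r$, of reaching the fixed set~\eqref{eq:basis} from $c_0$ within $n$ steps. It too is continuous in $r$ and computable for rational data. Lemmas~\ref{lem:launch} and~\ref{lem:key} give
\[
\theta(r)\ge(1-\varepsilon)V_n(r)\quad\text{for }r\le p',\qquad\text{and}\qquad\sup_nV_n(p)=W_M(c_0)\ge\theta(p).
\]
So $\liminf_{r\to p}\theta(r)\ge(1-\varepsilon)\theta(p)$. Since $\varepsilon$ is arbitrary, $\theta$ is continuous. Finally, the computable intervals $[(1-\varepsilon)V_n(p),\,\theta_n(p,c_0)]$ contain $\theta(p)$, and their length eventually drops below $2\varepsilon$. We output the midpoint of the first such interval.\qed
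\end{proof}

\paragraph{Which rates occur, and at what cost.}
The remaining constructions use two absorbing states. In $\mathit{silent}$, every reception sends nothing. In $\mathit{flood}$, every reception sends facts $b_1,\dots,b_\nu$, where $(1-p)\nu>1$, and so does every transition that enters $\mathit{flood}$. From such a transition on, the number of pending messages is a random walk with positive drift. The run is then infinite with probability at least some $\kappa>0$, whatever the scheduler does.

\begin{proof}[of Theorem~\ref{thm:tight}]
A net that sends nothing has $p_c=0$. Let $\rho\in(0,1)$ be algebraic, and put $\alpha=1/(1-\rho)$. Let $\mathbf C$ be the $n\times n$ companion matrix of the minimal polynomial of $\alpha$. The eigenvalue $\alpha$ is simple, so it has a real left eigenvector $u$ and a real right eigenvector $v$ with $uv=1$.

There are bases of $\mathbb R^n$ whose vectors are arbitrarily close to $v$ and have average $v$. Perturbing one gives a rational matrix $\mathbf Y$, with all columns close to $v$, such that $v=\mathbf Yx$ for a strictly positive real vector $x$. Likewise, there is a rational matrix $\mathbf X$, with all rows close to $u$, such that $u=y\mathbf X$ for a strictly positive $y$. The entries of $\mathbf A=\mathbf{XY}$ are close to $1$, and those of $\mathbf B=\mathbf{XCY}$ are close to $\alpha$. After multiplication by a common denominator, both are positive integer matrices, and
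\[
\mathbf Bx=\alpha\mathbf Ax,\qquad y\mathbf B=\alpha\,y\mathbf A.
\]

The net has facts $f_1,\dots,f_n$, fuel facts $g_1,\dots,g_s$ with $s>\alpha$, and a fact $h$. On $\tt start$, it sends $h$ and enters a loading state. There, on receiving $h$, it either stays and sends $h$ together with all the $f_i$ and all fuel facts, or moves to a hub state. For each $j\le n$, a separate cycle through the hub first receives $\mathbf A_{ij}$ copies of each $f_i$ and then sends $\mathbf B_{ij}$ copies of each $f_i$, one per step. Each sending step receives an arbitrary fuel fact and also sends all $s$ fuel facts. All other receptions lead to $\mathit{silent}$.

Loops in the loading state or in $\mathit{silent}$ are never expanding. Every other loop is a segment of a lossless run, thanks to the loading state. Suppose that such a loop takes cycle $j$ exactly $z_j$ times and is $p$-expanding. Then $(1-p)\mathbf Bz>\mathbf Az$ in every coordinate. Multiplying by $y$ gives $(1-p)\alpha>1$, i.e., $p<\rho$.

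Conversely, let $p<\rho$. The inequality $(1-p)\mathbf Bz>\mathbf Az$ holds for $z=x$, and hence for some positive integer vector $z$. Repeat the corresponding loop $s$ times, using only $g_l$ as fuel in the $l$-th repetition. Each fuel fact is then sent $s$ times as often as it is received, so the resulting loop is $p$-expanding. By Theorem~\ref{thm:main}, $p_c=\rho$.

For membership in EXPSPACE, enumerate the patterns and test $p<p_S$ by linear programming. A positive answer yields an integral circulation with polynomially many bits, and thus the length $\ell$ of a $p$-expanding loop. It remains to test whether $(q,\ell\cdot R(S))$ is coverable. Coverability in vector addition systems with numbers in binary is in EXPSPACE~\cite{rackoff}.

For hardness, we reduce from state reachability in vector addition systems with states, with unit updates and initially empty counters, which is EXPSPACE-hard~\cite{lipton}. On $\tt start$, the net sends a fact $g$. An increment of counter $i$ receives $g$ and sends $\{g,a_i\}$. A decrement receives $a_i$ and sends nothing. In the target state, receiving $g$ leads to $\mathit{flood}$. All other receptions lead to $\mathit{silent}$. A loop outside $\mathit{flood}$ either sends nothing, or receives $g$ and sends it equally often, so it is not expanding. Hence $\theta(p)>0$ exactly if the target is reachable.\qed
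\end{proof}

\paragraph{Undecidability for cooperative schedulers.}
As in~\cite{vassmdp}, a random branch will punish false zero tests. The additional difficulty is that every message of the simulation can be lost. We therefore let the scheduler terminate whenever it can prove that a loss has spoiled an honest simulation.

\begin{proof}[of Theorem~\ref{thm:undec}]
Take a deterministic two-counter machine with initially empty counters. Its instructions are increments, tests that branch on zero and decrement otherwise, and $\mathit{halt}$. We build a finite net with facts $a_1,a_2,g,z$, besides $\tt start$ and those of $\mathit{flood}$. Every pair of a state and a fact for which no transition is listed below leads to $\mathit{flood}$.

A \emph{main state} stores an instruction and two parity bits $e_1,e_2$. On $\tt start$, the net sends $g$ and enters the first instruction with $e_1=e_2=0$. The instructions are simulated as follows.
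\begin{itemize}
\item An increment of counter $i$ receives $g$, sends $\{g,a_i\}$, and flips $e_i$.
\item The non-zero branch of a test receives $a_i$, sends nothing, and flips $e_i$.
\item The zero branch receives $g$, sends $\{g,z\}$, and enters a \emph{probe state}, which keeps the instruction and the bits. There, receiving $z$ completes the branch and sends nothing.
\end{itemize}
In any main or probe state, the next reception may instead be the first one of an \emph{audit}. An audit sends nothing. It accepts $a_1$, $a_2$, and $z$ in any order. It records which of them it has received, and the parities of the numbers of $a_1$ and $a_2$ received. The record is an \emph{excuse} if
\begin{itemize}
\item the parity of some $a_i$ differs from $e_i$, or
\item the audit began in a probe state for counter $i$ and has received neither $z$ nor $a_i$.
\end{itemize}
The audit accepts $g$ only if its current record is an excuse. It then enters a state with no listed transitions.

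Thus, if $g$ is absent, an audit can empty the channel. If $g$ is present, an audit avoids $\mathit{flood}$ only by receiving $g$ last. This is possible exactly when the record of all the other pending messages is an excuse.

Suppose that the machine does not halt. Let the scheduler follow its computation until the first loss, and then start an audit if any message is left. The computation has infinitely many sending steps, so a loss occurs almost surely. If $g$ is lost, the audit empties the channel. Otherwise, either some $a_i$ is lost and its parity is wrong, or $z$ is lost in a probe of an empty counter. Both cases give an excuse. So the run terminates almost surely.

Suppose that the machine halts after $n$ instructions, and take any scheduler. Consider the outcome in which nothing is lost up to and including the scheduler's first departure from the computation, except that $z$ is lost if this departure is a probe of a non-empty counter. We do not count the facts of $\mathit{flood}$ here. At most $2n+1$ messages are involved, so this outcome has probability at least $p(1-p)^{2n+1}$.

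A departure occurs at $\mathit{halt}$ at the latest, since $g$ is pending. It is an unlisted reception, an audit with no excuse available, or a false probe. After a false probe, $z$ is absent, $g$ and $a_i$ are present, and the parities are right. So the branch cannot be completed and there is no excuse. In all three cases the net enters $\mathit{flood}$. Hence, under every scheduler, the run is infinite with probability at least $p(1-p)^{2n+1}\kappa$.

Therefore some scheduler terminates almost surely if and only if the machine does not halt.\qed
\end{proof}

\section{Conclusions}\label{sec:conc}
For admissible LB-DDSs over unordered channels, almost-sure termination under all schedulers is governed by a computable algebraic loss rate. The survival probability is continuous on $(0,1)$ and can be approximated. The quantifier over schedulers matters: sometimes termination of PLB-DDSs is decidable without losses~\cite{dicosmo}, but its almost-sure version is undecidable at every loss rate in $(0,1)$.

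Our proofs do not cover interactive systems with unbounded inputs or binary messages, and they give no bound on the running time of the approximation. They also leave open the thresholds for restricted schedulers. Two natural cases are fair delivery and the uniformly random delivery suggested by the card game in~\cite{dicosmo}. In both, the scheduler can no longer set messages aside forever, and $p_c$ is only an upper bound on the loss rates at which the system can survive.

\end{document}
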